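# A Short Proof of Sharp Estimates for Generalized Sparse Grid Hierarchical Basis Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Oswald's 2018 condition number estimates for the tensor-product hierarchical basis preconditioner. The setting is a symmetric $H_0^1$-elliptic problem on the unit cube of dimension $d>1$, discretized in a generalized sparse grid space with a finite monotone index set $\Lambda$. The multilevel norm equivalences of the original proof are replaced by the orthogonality of the Haar functions and a discrete Hardy inequality. The same argument determines the condition number for every such $\Lambda$, up to constants depending only on $d$ and the ellipticity bounds.

## 1. Setting

The subject of this note is the hierarchical basis (HB) preconditioner associated with the tensor-product Faber–Schauder system on $I^d=[0,1]^d$, $d>1$. Griebel and Oswald [3] analyzed it for standard sparse grids with $d=2,3$. Oswald [6] obtained two-sided bounds for all $d>1$ and all monotone index sets, and showed that they match for full, standard sparse, and energy-optimized sparse grids. Our aim is a simpler proof of his theorem. For background on sparse grids see [1].

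Let $\Lambda\subset\mathbb N^d$, $\mathbb N=\{1,2,\dots\}$, be finite, non-empty and monotone, i.e., $\gamma\le\beta\in\Lambda$ (componentwise) implies $\gamma\in\Lambda$. The generalized sparse grid space $S_\Lambda$ is the direct sum of the dyadic blocks $S_\beta$, $\beta\in\Lambda$, which are defined in Section 2. We write $\|\cdot\|$ for $L_2$ norms, and set

$$
\|v\|_{HB}^2:=\sum_{\beta\in\Lambda}4^{|\beta|_\infty}\|s_\beta\|^2,\qquad v=\sum_{\beta\in\Lambda}s_\beta,\quad s_\beta\in S_\beta .
$$

Let $c_\Lambda$ and $C_\Lambda$ be the best constants in

$$
c_\Lambda\|v\|_{HB}^2\le\|\nabla v\|^2\le C_\Lambda\|v\|_{HB}^2,\qquad v\in S_\Lambda .
$$

Consider a symmetric problem in $H_0^1(I^d)$ whose quadratic form lies between $\mu_0\|\nabla v\|^2$ and $\mu_1\|\nabla v\|^2$, where $0<\mu_0\le\mu_1$. Denote by $\kappa_{S_\Lambda,HB}$ the spectral condition number of its stiffness matrix when the basis functions of $S_\beta$ are scaled to $L_2$ norm $2^{-|\beta|_\infty}$. Within a block the supports do not overlap, so $\|v\|_{HB}$ is the Euclidean norm of the coefficient vector of $v$. Comparing Rayleigh quotients gives

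$$
\frac{\mu_0}{\mu_1}\,\frac{C_\Lambda}{c_\Lambda}\le\kappa_{S_\Lambda,HB}\le\frac{\mu_1}{\mu_0}\,\frac{C_\Lambda}{c_\Lambda}. \tag{1}
$$

As in [6], the ellipticity bounds are regarded as fixed, and the factor $\mu_1/\mu_0$ is not mentioned again. Unless stated otherwise, $A\approx B$ means that $A/B$ lies between positive constants depending only on $d$. Put

$$
\Lambda_k:=\{\beta\in\Lambda:\ |\beta|_\infty=k\},\qquad
n_\Lambda:=\max_k|\Lambda_k|,\qquad
m_\Lambda:=\max_k\sum_{\beta\in\Lambda_k}2^{|\beta|_1-k}. \tag{2}
$$

We show $C_\Lambda\approx n_\Lambda$ in Section 3, and $c_\Lambda^{-1}\approx m_\Lambda$ in Section 4. The theorem of [6] is stated and deduced in Section 5.

The proof in [6] quotes two results of multilevel theory, the prewavelet norm equivalence and the BPX inequality (see [4, 5]). It also regroups the prewavelet expansion along the maximal indices of each $\Lambda_k$, uses orthogonality relations for integrated Rademacher functions, and counts maximal indices for the energy-optimized grids. We need none of these steps. The main point is that the energy has an exact expression in the HB components, formula (3) below, and each estimate for general $v$ follows by combining it with Hardy's inequality.

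Several ideas are taken from the earlier papers. Estimating the HB components of an $L_2$ orthogonal expansion through nodal values is the strategy of [3, 6]. The sets $\Lambda_k$, the result $C_\Lambda\approx n_\Lambda$, and the building blocks of our two test functions are from [6]. The facts in Section 2.2 are classical. The formula $c_\Lambda^{-1}\approx m_\Lambda$ appears to be new.

## 2. Notation and auxiliary facts

### 2.1. Faber–Schauder functions and discretization spaces

Let $U_k$ be the space of continuous, piecewise linear functions on the uniform partition of $I$ of step-size $2^{-k}$ that vanish at $0$ and $1$. In particular, $U_0=\{0\}$. The hats of level $k\ge1$ are the functions $(1-2^k|t-\tau|)_+$, where $\tau\in I$ is an odd multiple of $2^{-k}$. The hats of levels $1,\dots,k$ form a basis of $U_k$. We write $\Delta_lf$ for the level $l$ part of the expansion of $f$ in this basis. Its coefficient at $\tau$ is

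$$
c_\tau=f(\tau)-\tfrac12f(\tau-2^{-l})-\tfrac12f(\tau+2^{-l}).
$$

The block $S_\beta$ is spanned by the tensor products of hats of levels $\beta_1,\dots,\beta_d$. Thus $s_\beta=\Delta_\beta v$, where $\Delta_\beta:=\Delta_{\beta_1}\otimes\dots\otimes\Delta_{\beta_d}$. The full grid spaces are

$$
V_\beta:=U_{\beta_1}\otimes\dots\otimes U_{\beta_d}=\sum_{\gamma\le\beta}S_\gamma,\qquad V_k:=V_{(k,\dots,k)}.
$$

The spaces $W_\beta:=\bigotimes_{i}(U_{\beta_i}\ominus U_{\beta_i-1})$, with complements taken in $L_2$, are mutually orthogonal, and $V_\beta=\bigoplus_{\gamma\le\beta}W_\gamma$. Since $\Lambda$ is monotone, $S_\Lambda=\bigoplus_{\beta\in\Lambda}W_\beta$.

### 2.2. Three elementary facts

*The energy identity.* The derivatives of the hats are multiples of distinct Haar functions, and are therefore orthogonal. A hat $\phi$ of level $k$ satisfies $\|\phi\|^2=\frac23 2^{-k}$ and $\|\phi'\|^2=3\cdot4^k\|\phi\|^2$. Hence $\|f'\|^2=3\sum_k4^k\|\Delta_kf\|^2$. Applying this in the variable $x_i$ and integrating over the others, we get for $v\in S_\Lambda$

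$$
\|\nabla v\|^2=3\sum_{i=1}^d\sum_{k\ge1}4^k\|v_{i,k}\|^2,\qquad v_{i,k}:=\sum_{\beta\in\Lambda:\ \beta_i=k}s_\beta. \tag{3}
$$

*Inverse inequalities.* On an interval of length $h$, a linear function with end values $y,z$ has squared norm $h(y^2+yz+z^2)/3\ge h(y^2+z^2)/6$. For $f\in U_k$ this gives

$$
\sigma:=\sum_j f(j2^{-k})^2\le3\cdot2^k\|f\|^2 .
$$

Since $(y-z)^2\le 2(y^2+z^2)$, we have $\|f'\|^2\le4\cdot2^k\sigma$. For $l\le k$, the Cauchy–Schwarz inequality gives $c_\tau^2\le2f(\tau)^2+f(\tau-2^{-l})^2+f(\tau+2^{-l})^2$, and so $\sum_\tau c_\tau^2\le2\sigma$. Therefore

$$
\|f'\|^2\le12\cdot4^k\|f\|^2,\qquad \|\Delta_lf\|^2=\tfrac23\,2^{-l}\sum_\tau c_\tau^2\le4\cdot2^{k-l}\|f\|^2 .
$$

Used in one variable at a time, these bounds yield

$$
\|\nabla v\|^2\le12d\,4^{|\beta|_\infty}\|v\|^2,\qquad
\|\Delta_\gamma v\|\le2^d\,2^{(|\beta|_1-|\gamma|_1)/2}\|v\|,\qquad v\in V_\beta. \tag{4}
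$$

Moreover, $\Delta_\gamma$ vanishes on $V_\beta$ unless $\gamma\le\beta$.

*Hardy's inequality.* For $q>1$ and a finitely supported sequence $b_j\ge0$,

$$
\sum_{k\ge1}q^k\Big(\sum_{j\ge k}b_j\Big)^2\le(1-q^{-1/2})^{-2}\sum_{k\ge1}q^kb_k^2. \tag{5}
$$

To see this, write $q^{k/2}\sum_{j\ge k}b_j=\sum_{l\ge0}q^{-l/2}\,(q^{(k+l)/2}b_{k+l})$ and apply the triangle inequality in $\ell_2$ with respect to $k$. The constant equals $4$ for $q=4$, and is less than $12$ for $q=2$.

### 2.3. Norms of test functions

For a given $k$, consider the monotone set

$$
\Gamma:=\{\gamma\in\mathbb N^{d-1}:\ (k,\gamma)\in\Lambda_k\}.
$$

Every index in $\Lambda_k$ has a component equal to $k$. After renumbering the variables, we can therefore assume that $\{k\}\times\Gamma$ carries at least the fraction $1/d$ of any one prescribed sum of non-negative terms over $\Lambda_k$.

Let $\phi$ be a hat of level $k$, let $0\ne g\in S_\Gamma$, and set $v(x):=\phi(x_1)g(x_2,\dots,x_d)$. Then $v\in S_\Lambda\cap V_k$ and $\|v\|_{HB}^2=4^k\|\phi\|^2\sum_\gamma\|\Delta_\gamma g\|^2$. By (4),

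$$
3\cdot4^k\|v\|^2=\|\partial_1v\|^2\le\|\nabla v\|^2\le12d\,4^k\|v\|^2 .
$$

Dividing by $\|v\|_{HB}^2$, we find

$$
C_\Lambda\ge3R(g),\qquad c_\Lambda\le12d\,R(g),\qquad\text{where}\quad R(g):=\frac{\|g\|^2}{\sum_{\gamma\in\Gamma}\|\Delta_\gamma g\|^2}. \tag{6}
$$

## 3. Upper estimates: $C_\Lambda$

Let $v\in S_\Lambda$ and $b_j:=\sum_{\beta\in\Lambda_j}\|s_\beta\|$. An index with $\beta_i=k$ has $|\beta|_\infty\ge k$, so $\|v_{i,k}\|\le\sum_{j\ge k}b_j$. Now (3), (5) and the Cauchy–Schwarz inequality give

$$
\|\nabla v\|^2\le3d\sum_k4^k\Big(\sum_{j\ge k}b_j\Big)^2\le12d\sum_k4^kb_k^2\le12d\,n_\Lambda\|v\|_{HB}^2 .
$$

For the converse, choose $k$ and the numbering of the variables so that $|\Gamma|\ge n_\Lambda/d$. Let $g$ be the sum of all the tensor-product hats in $S_\Gamma$. Each $\Delta_\gamma g$, $\gamma\in\Gamma$, is a product of $d-1$ sawtooth functions with values in $[0,1]$ and mean value $1/2$. Hence $\sum_\gamma\|\Delta_\gamma g\|^2\le|\Gamma|$ and $\|g\|\ge\int g=2^{1-d}|\Gamma|$, so that $R(g)\ge4^{1-d}|\Gamma|$. In view of (6), we have proved

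$$
\frac{3}{d\,4^{d-1}}\,n_\Lambda\le C_\Lambda\le12d\,n_\Lambda. \tag{7}
$$

## 4. Lower estimates: $c_\Lambda$

Expand $v\in S_\Lambda$ as $v=\sum_{\beta\in\Lambda}w_\beta$ with $w_\beta\in W_\beta$, and put $u_{i,k}:=\sum_{\beta_i=k}w_\beta$. As a function of $x_i$, the sum $u_{i,k}$ is orthogonal to $U_{k-1}$, while $v_{i,j}$ belongs to $U_{k-1}$ for $j<k$. Thus

$$
\|u_{i,k}\|^2=(u_{i,k},v)=\sum_{j\ge k}(u_{i,k},v_{i,j}),\qquad\text{and so}\qquad\|u_{i,k}\|\le\sum_{j\ge k}\|v_{i,j}\| .
$$

Using $4^{|\beta|_\infty}\le\sum_i4^{\beta_i}$, then (5), and then (3), we obtain

$$
\sum_{\beta\in\Lambda}4^{|\beta|_\infty}\|w_\beta\|^2\le\sum_{i,k}4^k\|u_{i,k}\|^2\le4\sum_{i,k}4^k\|v_{i,k}\|^2=\frac43\|\nabla v\|^2. \tag{8}
$$

This is one half of the known prewavelet norm equivalence, and the only half we use.

Next, put $b_j:=\sum_{\beta\in\Lambda_j}2^{|\beta|_1/2}\|w_\beta\|$. We have $s_\gamma=\sum_{\beta\ge\gamma}\Delta_\gamma w_\beta$ with $w_\beta\in V_\beta$. Hence (4) and the Cauchy–Schwarz inequality give, respectively,

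$$
\|s_\gamma\|\le2^d\,2^{-|\gamma|_1/2}\sum_{j\ge|\gamma|_\infty}b_j,\qquad b_k^2\le2^km_\Lambda\sum_{\beta\in\Lambda_k}\|w_\beta\|^2 .
$$

Also $\sum_{|\gamma|_\infty=k}2^{-|\gamma|_1}\le d\,2^{-k}$, because one component equals $k$ and $\sum_{l\ge1}2^{-l}=1$. By (5) with $q=2$, followed by (8),

$$
\|v\|_{HB}^2\le d\,4^d\sum_k2^k\Big(\sum_{j\ge k}b_j\Big)^2\le12d\,4^d\sum_k2^kb_k^2\le16d\,4^d\,m_\Lambda\|\nabla v\|^2 .
$$

For the converse, choose $k$ and the numbering of the variables so that $N:=\sum_{\gamma\in\Gamma}2^{|\gamma|_1}\ge m_\Lambda/d$. We superpose nodal functions at the center of $I^{d-1}$:

$$
g:=\sum_{\gamma\in\Gamma}2^{|\gamma|_1}\psi_\gamma\in S_\Gamma,\qquad\psi_\gamma(y):=\prod_{i=1}^{d-1}\big(1-2^{\gamma_i}|y_i-\tfrac12|\big)_+\in V_\gamma .
$$

The value of $g$ at the center is $N$. Its coarsest HB component is therefore $N\psi_{(1,\dots,1)}$, which has squared norm $3^{1-d}N^2$.

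The $i$-th factor of $\psi_\gamma$ is at most $1$ and has integral $2^{-\gamma_i}$. This gives $(\psi_\gamma,\psi_{\gamma'})\le\prod_i2^{-\max(\gamma_i,\gamma_i')}$, and consequently

$$
\|g\|^2\le\sum_{\gamma,\gamma'\in\Gamma}2^{(|\gamma|_1+|\gamma'|_1)/2}\,2^{-|\gamma-\gamma'|_1/2}\le\sum_{\gamma,\gamma'\in\Gamma}2^{|\gamma|_1}\,2^{-|\gamma-\gamma'|_1/2}\le6^{d-1}N .
$$

The second step uses the arithmetic–geometric mean inequality and symmetry, and the third uses $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Thus $R(g)\le18^{d-1}/N$, and with (6) we arrive at

$$
\frac{m_\Lambda}{12d^2\,18^{d-1}}\le c_\Lambda^{-1}\le16d\,4^d\,m_\Lambda. \tag{9}
$$

## 5. Summary

The estimates of [6] are expressed through

$$
\tilde n_\Lambda':=\max_{\beta\in\Lambda}2^{|\beta|_1-|\beta|_\infty},\qquad
\tilde n_\Lambda:=\sum_k\sum_{\beta\in\Lambda_{k,0}}2^{|\beta|_1-k},
$$

where $\Lambda_{k,0}$ is the set of maximal elements of $\Lambda_k$. For $k\in\mathbb N$ and $a<1$, the energy-optimized space $S_k^a$ of [2] has the monotone index set

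$$
\Lambda_{k,a}:=\{\beta\in\mathbb N^d:\ |\beta|_1-a|\beta|_\infty\le(1-a)k+d-1\}. \tag{10}
$$

The standard sparse grid space is $S_k=S_k^0$.

**Theorem 1.** *Let $d>1$, and let $\Lambda\subset\mathbb N^d$ be finite, non-empty and monotone. For a symmetric $H_0^1(I^d)$-elliptic problem with fixed ellipticity bounds,*

$$
\kappa_{S_\Lambda,HB}\approx n_\Lambda m_\Lambda. \tag{11}
$$

*In particular, with constants $c,C>0$ depending only on $d$,*

$$
c\,n_\Lambda\tilde n_\Lambda'\le\kappa_{S_\Lambda,HB}\le C\,n_\Lambda\tilde n_\Lambda. \tag{12}
$$

*For all $k\ge1$ and $-\infty<a<1$,*

$$
\begin{gathered}
\kappa_{S_k,HB}\approx k^{d-1}2^{k(d-1)/d},\qquad \kappa_{V_k,HB}\approx k^{d-1}2^{k(d-1)},\\
\kappa_{S_k^a,HB}\approx k^{d-1}2^{k(d-1)(1-a)/(d-a)},
\end{gathered} \tag{13}
$$

*where the constants in the last relation may also depend on $a$.*

Statements (12) and (13) make up Theorem 1 of [6]. There the two sides of (12) can differ by a factor of order $(\max_{\beta\in\Lambda}|\beta|_\infty)^{d-1}$. Relation (11) removes this gap.

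**Proof.** Relation (11) follows from (1), (7) and (9). Clearly $\tilde n_\Lambda'\le m_\Lambda$. Each index of $\Lambda_k$ lies below an element of $\Lambda_{k,0}$, and $\sum_{\gamma\le\beta}2^{|\gamma|_1}\le2^d\,2^{|\beta|_1}$. Hence $m_\Lambda\le2^d\tilde n_\Lambda$, which proves (12).

We treat the three families in (13) together. Set $\theta:=(1-a)/(d-a)\in(0,1)$ and $\rho:=1+\theta(k-1)$. After multiplication by $1-\theta=(d-1)/(d-a)$, the condition in (10) reads

$$
|\beta|_1-|\beta|_\infty+\theta\sum_{i=1}^d(|\beta|_\infty-\beta_i)\le(d-1)\rho. \tag{14}
$$

For $\theta=1$, condition (14) says $|\beta|_\infty\le k$ and describes $V_k$. So let $\Lambda$ be given by (14), with $0<\theta\le1$. For every $j$,

$$
\sum_{\beta\in\Lambda_j}2^{|\beta|_1-j}\le2^{(d-1)\rho}\sum_{\beta\in\Lambda_j}\prod_{i=1}^d2^{-\theta(j-\beta_i)}\le(1-2^{-\theta})^{-d}\,2^{(d-1)\rho}.
$$

Moreover, $|\beta|_\infty\le k$ on $\Lambda$ (for $\theta<1$, insert $|\beta|_1\ge|\beta|_\infty+d-1$ in (10)). Thus $n_\Lambda\le dk^{d-1}$.

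On the other hand, (14) holds for $\beta=(r,\dots,r)$ with $r:=\lfloor\rho\rfloor\ge\theta k/2$. Hence $m_\Lambda\ge2^{(d-1)r}$ and, by monotonicity, $n_\Lambda\ge r^{d-1}$. Since $|\rho-\theta k|\le1$, we conclude that

$$
n_\Lambda\approx k^{d-1},\qquad m_\Lambda\approx2^{(d-1)\theta k},
$$

with constants depending on $d$ and $\theta$. Now (11) gives (13). $\square$

We close with the anisotropic full grid spaces $V_\beta$, for which the order of the condition number was left open in [6]. Number the variables so that $\beta_1=|\beta|_\infty$. Then $\Lambda=\{1,\dots,\beta_1\}\times\Gamma$ with $\Gamma=\{\gamma\in\mathbb N^{d-1}:\gamma\le(\beta_2,\dots,\beta_d)\}$. Put $N:=\sum_{\gamma\in\Gamma}2^{|\gamma|_1}\approx2^{\beta_2+\dots+\beta_d}$.

The set $\Lambda_{\beta_1}$ contains $\{\beta_1\}\times\Gamma$, so $n_\Lambda\ge|\Gamma|$ and $m_\Lambda\ge N$. Conversely, $m_\Lambda\le\max_j\sum_{l\le j}2^{l-j}N\le2N$. Exchanging the first and the $i$-th component maps the indices in $\Lambda_j$ whose $i$-th component is $j$ injectively into $\{j\}\times\Gamma$, so $n_\Lambda\le d|\Gamma|$. By (11),

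$$
\kappa_{V_\beta,HB}\approx\prod_{i=2}^d\beta_i\,2^{\beta_i}\qquad\text{whenever }\beta_1=|\beta|_\infty .
$$
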